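# Overlapping Episodes in Convergence-Zone Memory: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the convergence-zone memory of Moll and Miikkulainen, an episode consists of one feature from each of $t$ maps of $f$ units. It is stored by connecting its features to a random set of binding units, and recalled from $c$ cues. The original analysis assumes random episodes that barely overlap. This paper asks how many binding units are needed in the worst case to recall every episode from any $c$ of its features, when a feature occurs in at most $\Delta$ episodes and two episodes share at most $s<c$ features. Fix $t,c,s$ and let $\kappa=\lceil (c+1)/s\rceil$. Random binding succeeds with $O(\Delta^{\kappa/(\kappa-1)}\log f)$ units. The main result is that, if $t\ge 2\kappa s$ and $f\ge\Delta^4$, no choice of binding patterns saves more than a factor $O(\log^3\Delta)$, even if it is made with all episodes known in advance. The limit comes from Hebbian storage, since the same network with freely chosen binary weights needs only $O(\Delta\log f)$ units. For $s=1$, the exponent $1+1/c$ is thus optimal when $t\ge 2c+2$, and a construction improves it when $t\le 2c$.

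## 1 Introduction

Everyday experiences resemble one another. The same people and places recur, often together, and what tells two episodes apart may be a detail that occurs only once. An episodic memory has to keep such traces separate with limited hardware.

Moll and Miikkulainen (1997) turned Damasio's (1989) convergence zones into a network in which a small binding layer ties together features from large perceptual maps. They derived a capacity guarantee for independent random episodes, treating the chance that two of them share several features as negligible. Their simulations showed that capacity changes when the binding patterns are selected differently, and they left tolerance to overlap as a problem for later work.

Two questions follow: what does overlap cost, and how much of the cost can better binding patterns remove? Counting the bits in the weights shows only that the binding layer must grow linearly with the number $\Delta$ of episodes per feature.

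This paper studies both questions for error-free recall of worst-case pattern sets. In the notation of the abstract, with $t,c,s$ fixed, the analysis shows that:

1. Random binding patterns suffice with $O(\Delta^{\kappa/(\kappa-1)}\log f)$ binding units.
2. If $t\ge2\kappa s$ and $f\ge\Delta^4$, some pattern sets need this many units, up to a factor $O(\log^3\Delta)$, under every choice of binding patterns. When $s>c/2$, the requirement is nearly quadratic in $\Delta$.
3. If $s=1$ and $t\le 2c$, binding patterns that describe their episodes achieve an exponent below $1+1/c$. The exponent still exceeds 1 whenever $t\ge c+3$ and $f\ge\Delta^4$.
4. With arbitrary binary weights, $O(\Delta\log f)$ units suffice for every $s<c$.

The second and fourth results together separate Hebbian weights from optimal weights by a power of the load. The architecture and the retrieval rule are the same on both sides, and the separation holds however the hidden activity is selected.

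## 2 Outline of the Model

There are $t$ feature maps with $f\ge2$ units each, and $n$ binding units. A *pattern* $x$ contains one feature unit from each map. It is assigned a set $B_x$ of binding units, its *binding pattern*. The weights start at 0, and storage sets to 1 every weight between a feature of $x$ and a unit of $B_x$. The *constellation* of a feature $v$, that is, the set of units connected to it with weight 1, is therefore

$$S(v)=\bigcup_{x\ni v}B_x. \tag{1}$$

Weights of this form will be called *Hebbian*.

In retrieval, $c$ features of $x$ are given as cues, and the binding units connected to all of them become active. Each feature in the other maps counts its active binding units. Writing

$$T(z)=\Big|\bigcap_{v\in z}S(v)\Big|,$$

the activation of a feature $w$ is $T(z)$, where $z$ consists of the cues and $w$. An incorrect feature $w$ is a *rogue*. The pattern $x$ is *retrieved* if, for every choice of $c$ cues and every remaining map, its own feature is strictly more active than every rogue.

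A *$(\Delta,s)$-set* is a set of patterns in which each feature occurs at most $\Delta$ times and any two patterns share at most $s$ features. Throughout, $1\le s<c<t$, so that the cues identify the pattern. All constants may depend on $t,c,s$, but not on $\Delta$ or $f$. Put

$$k=c+1,\qquad \kappa=\lceil k/s\rceil\ge 2 .$$

In the basic model each $B_x$ is an independent, uniformly random set of $m$ units. The sparse-connectivity and descriptive variants of Moll and Miikkulainen (1997, sections 7 and 8) select $B_x$ differently but still obey equation 1. The lower bound below allows arbitrary sets $B_x$ of arbitrary sizes, so it covers all three.

## 3 Random Binding with Overlap

Consider a $(\Delta,s)$-set stored in the basic model, and let $\rho=m/n$. The correct feature has activation at least $m$. Let $z$ consist of the cues and a rogue. No stored pattern contains all of $z$, because it would share $c>s$ features with the cued pattern.

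If a unit $u$ is counted by $T(z)$, then some minimal family of patterns covers $z$ and has $u$ in all of its binding patterns. A random binding pattern contains $\ell$ specified units with probability at most $\rho^\ell$. A union bound over $m$ units, and over one cover for each, gives

$$\mathrm P(T(z)\ge m)\le\binom nm\Big(\sum_{K}\rho^{|K|}\Big)^m, \tag{2}$$

where $K$ ranges over the minimal covers of $z$.

At most $k\Delta$ patterns meet $z$. At most $2^k$ patterns contain more than $s$ of its features, since $s+1$ features determine a pattern. Every cover has at least two members, and a cover with fewer than $\kappa$ members includes one of these exceptional patterns. Hence, for $k\Delta\rho\le1$,

$$\sum_K\rho^{|K|}\le\sum_{q\ge\kappa}\frac{(k\Delta\rho)^q}{q!}+2^k\rho\sum_{q\ge1}\frac{(k\Delta\rho)^q}{q!}\le(k\Delta\rho)^\kappa+2^{k+1}k\Delta\rho^2 .$$

If $\rho\le\varepsilon\Delta^{-\kappa/(\kappa-1)}$ for a small constant $\varepsilon$, the right side is at most $\rho/e^2$. Since $\binom nm\le(e/\rho)^m$, the probability in equation 2 is then at most $e^{-m}$. There are at most $2^tf^{k}$ choices of $z$, which proves the following.

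**Theorem 1.** *There is a constant $C$ such that, for every $(\Delta,s)$-set, random binding with $m=\lceil(c+2)\ln f\rceil+t$ and $n\ge Cm\Delta^{\kappa/(\kappa-1)}$ retrieves all patterns with probability at least $1-1/f$.*

## 4 Lower Bound for Arbitrary Binding Patterns

A designer of binding patterns could make the spurious activation large but nearly equal for all competing features, so that it cancels. Section 6 shows that this can really be done. The lower bound prevents it by giving each pattern a feature that occurs nowhere else. Such a feature receives no spurious activation, yet it must defeat rogues that do.

The proof has three steps: (1) constructing the pattern set, (2) comparing the signal and the noise contributed by one binding unit, and (3) summing over the units.

For an integer $q\ge\kappa$, define

$$\theta(q)=\frac{q-\kappa}{\max_{1\le d\le\kappa}d(q-d)},\qquad \gamma(q)=\frac1{1-\theta(q)}, \tag{3}$$

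where $d$ is an integer. If $q\ge2\kappa-1$, then $\theta(q)=1/\kappa$ and $\gamma(q)=\kappa/(\kappa-1)$. Otherwise $\theta(q)=(q-\kappa)/\lfloor q^2/4\rfloor<1/\kappa$.

In this section, assume that $h=\lfloor t/s\rfloor\ge\kappa+2$, that $\Delta$ is sufficiently large, and that $f\ge\Delta^4$. Write $\theta=\theta(h-1)$ and $\gamma=\gamma(h-1)$, so that $0<\theta\le1/\kappa$ and $1<\gamma\le2$.

### 4.1 The pattern set

Let

$$N=\lfloor f/\Delta\rfloor,\quad D=\lfloor\Delta/(2h)\rfloor,\quad M=DN,\quad \tau=\frac{16h\ln\Delta}{D},\quad b=\tau^\gamma .$$

Then $\Delta^{-1}\le\tau\le1$ and $b\ge\Delta^{-2}$. Write $[N]=\{1,\dots,N\}$.

The patterns are built from $hM$ tuples in $[N]^h$, with $M$ tuples of each *type* $j\in[h]$. A tuple is *bad* if it agrees with another tuple in two coordinates, or if in some coordinate it agrees with at least $\Delta$ others.

A *box* is a set $Q=\{y:y_i\in U_i\text{ for all }i\in J\}$, where $J\subseteq[h]$ is nonempty. Its *volume* is $\prod_{i\in J}|U_i|/N$, and its *width* is $\max_{i\in J}|U_i|/N$. Let $\mu_j(Q)$ be the fraction of the type-$j$ tuples that lie in $Q$. A random choice of tuples gives the following (appendix A.2).

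**Lemma 1.** *The tuples can be chosen so that a fraction $O(\Delta^{-2})$ of them are bad, and so that*

$$|\mu_j(Q)-v|\le\sqrt{v\alpha\tau}+\alpha\tau \tag{4}$$

*for every type $j$, every $\alpha\in[\Delta^{-2},1]$, and every box $Q$ of volume $v$ and width at most $\alpha$.*

Arrange $hs$ of the maps into $h$ groups of $s$ maps. In each map, designate $N$ *common* features, numbered by $[N]$. Every tuple $y$ that is not bad becomes a pattern as follows, where $j$ is the type of $y$:

- In each group $i\ne j$, it takes the common feature $y_i$ in all $s$ maps.
- In group $j$, it takes the common feature $y_j$ in the first $s-1$ maps. In the last map it takes a *private* feature, which is not common and is used by no other pattern.
- In the maps outside the groups, it takes private features.

There are enough features, because $N+hM\le f$. No feature occurs more than $\Delta$ times, and two patterns share features in at most one group. The result is a $(\Delta,s)$-set.

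### 4.2 Signal and noise of a binding unit

Suppose binding patterns have been chosen so that all but a fraction $\Delta^{-2}$ of these patterns are retrieved. For a tuple $y$ whose pattern is retrieved, let $B_y$ be its binding pattern. For all other tuples, including the bad ones, put $B_y=\emptyset$. These other tuples form a fraction $\delta=O(\Delta^{-2})$ of the total.

For a binding unit $u$, let $\beta_u$ be the fraction of all tuples with $u\in B_y$, and let

$$V_i^u=\{y_i: u\in B_y\text{ and } y\text{ is not of type } i\}.$$

By equation 1, $u$ is connected to the common features in $V^u_i$ in all $s$ maps of group $i$.

For arbitrary sets $V_1,\dots,V_h\subseteq[N]$, define

$$\varphi=\frac1h\sum_{j}\mu_j(y_i\in V_i\text{ for all }i\ne j),\qquad \nu=\operatorname*{avg}_{(j,J)}\ \mu_j(y_i\in V_i\text{ for all }i\in J).$$

The average is over all pairs with $j\in J\subseteq[h]$ and $|J|=\kappa$. Let $\varphi_u$ and $\nu_u$ be these quantities for the sets $V_i^u$. By construction, $\beta_u\le\varphi_u$. The signal of $u$ is measured by $\beta_u$, and its noise by $\nu_u$.

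Take a retrieved pattern $y$ of type $j$, and a set $J\ni j$ of $\kappa$ groups. Write $c=s(\kappa-1)+r$, where $0\le r\le s-1$. Use as cues all features of $y$ in the groups of $J\setminus\{j\}$, together with its first $r$ features in group $j$.

In the last map of group $j$, the correct feature is private, so its activation is exactly $|B_y|$. The common feature $y_j$ in that map is a rogue. It is activated by every unit $u$ with $y_i\in V_i^u$ for all $i\in J$. Therefore

$$\big|\{u: y_i\in V_i^u\text{ for all }i\in J\}\big|<|B_y| .$$

For the remaining tuples, the left side is at most $n$. Averaging over all $y$ and $J$ yields

$$\sum_u\nu_u\le\sum_u\beta_u+\delta n. \tag{5}$$

So the total signal must keep up with the total noise. The central fact, proved in appendix A.3, is that a single unit falls behind unless it serves almost none or almost all of the patterns.

**Lemma 2.** *There is a constant $C$ such that, for all $V_1,\dots,V_h\subseteq[N]$,*

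$$\nu\ge\varphi+\frac{\varphi(1-\varphi)}{2h}-Cb .$$

### 4.3 Completing the bound

The function $x+x(1-x)/(2h)$ is increasing on $[0,1]$, so Lemma 2 remains true for unit $u$ with $\beta_u$ in place of $\varphi_u$. Summing over $u$ and using equation 5 gives

$$\sum_u\min(\beta_u,1-\beta_u)\le2\sum_u\beta_u(1-\beta_u)\le C'bn \tag{6}$$

for a constant $C'$.

Now choose $y$ uniformly among the $hM$ tuples. Retrieved patterns have nonempty binding patterns. Two retrieved patterns of the same type have different binding patterns, since otherwise their private features would tie. Each nonempty value of $B_y$ thus has probability at most $1/M$, and the entropy of $B_y$ is at least $(1-\delta)\ln M$. This is $\Omega(\ln f)$, because $M\ge f/(8h)$.

Let $H$ be the binary entropy function. By subadditivity, the entropy of $B_y$ is at most $\sum_uH(\beta_u)$. Since $H$ is symmetric and concave, and $C'b\le1/2$ for large $\Delta$, equation 6 bounds this sum by $nH(C'b)=O(nb\ln\Delta)$. Comparing the two estimates proves the main theorem.

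**Theorem 2.** *Let $h=\lfloor t/s\rfloor\ge\kappa+2$. For all sufficiently large $\Delta$ and all $f\ge\Delta^4$, there is a $(\Delta,s)$-set for which every choice of binding patterns that retrieves all but a fraction $\Delta^{-2}$ of the patterns requires*

$$n=\Omega\left(\Big(\frac{\Delta}{\ln\Delta}\Big)^{\gamma(h-1)}\frac{\ln f}{\ln\Delta}\right).$$

*If $t\ge2\kappa s$, the exponent is $\kappa/(\kappa-1)$, and Theorem 1 is optimal up to a factor $O(\ln^3\Delta)$.*

## 5 Descriptive Binding Patterns

For $s=1$, Theorem 2 reaches the exponent $1+1/c$ when $t\ge2c+2$. This condition is almost necessary.

Let $s=1$ and $t\le2c$. Call the first $q=\lceil t/2\rceil$ maps the *address maps*. Divide the binding layer into $m$ sections, each a grid $[g]^q$. Independently in each section, give every feature of the address maps a uniformly random label in $[g]$. In each section, a pattern selects the unit whose coordinates are the labels of its address features.

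Storage still takes one presentation and needs no knowledge of the other patterns. The gain arises because patterns that share an address feature reuse its connections. Appendix A.4 proves the following.

**Theorem 3.** *Let $s=1$ and $t\le2c$. There are $m=O(\ln f)$ and $g$ with $n=mg^q=O(\Delta^{\gamma(t)}\ln f)$ such that, for every $(\Delta,1)$-set, this scheme retrieves all patterns with probability at least $1-1/f$. Here*

$$\gamma(t)=\Big(1-\frac{t-c-1}{\lfloor t^2/4\rfloor}\Big)^{-1}<1+\frac1c .$$

For $s=1$, $t\ge c+3$ and $f\ge\Delta^4$, Theorems 1–3 therefore place the best exponent between $\gamma(t-1)$ and $\gamma(t)$.

## 6 The Cost of Hebbian Storage

The lower bound could conceivably be caused by the binary weights or by the simple retrieval rule. It is caused by neither.

Fix a set $A$ of $k$ maps, and give each of their features a sign. Introduce one binding unit for each vector in $\{\pm1\}^A$ whose entries have product $+1$. Connect a feature of map $i\in A$ to the units whose $i$th entry equals its sign. Connect the features outside $A$ to all of these units. Call this a *parity block* for $A$.

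For a tuple $z$ on the maps of $A$, the block contributes 1 to $T(z)$ if the signs of $z$ have product $+1$, and 0 otherwise. For a tuple on any other set $A'$ of $k$ maps, it contributes $2^{|A\setminus A'|-1}$, whatever the features are. Blocks for different sets of maps therefore do not interfere. Appendix A.5 chooses the signs and proves the following.

**Theorem 4.** *Consider any pattern set in which each feature occurs at most $\Delta$ times.*

*(a) There are binary weights with $n=O(\Delta\ln f)$ that retrieve every pattern sharing fewer than $c$ features with each other pattern.*

*(b) There is a constant $C$ such that these weights can be taken to be Hebbian, provided that each feature that occurs at all lies in at least $C\ln f$ patterns that pairwise share no other feature.*

The order in part (a) is optimal for $f\ge4t\Delta$. To see this, build a $(\Delta,1)$-set of $p=\lfloor f\Delta/4\rfloor$ patterns one map at a time. When a pattern receives its feature in a new map, at most $f/4$ features are already full. At most $t\Delta\le f/4$ more are taken by patterns that already share a feature with it. So at least $f/2$ choices remain. With the first $t-1$ maps fixed, the last can be filled in at least $(f/2)^p$ ways, and each way needs different weights. Thus $tfn\ge p\log_2(f/2)$.

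Part (b) applies to the random patterns of the original model (appendix A.5).

**Corollary.** *There are constants $C,\varepsilon>0$ with the following property. Let $C\ln^2f\le n\le f$, and draw $\lfloor\varepsilon fn/\ln f\rfloor$ independent uniform patterns. With probability tending to 1 as $f\to\infty$, there are binding patterns, depending on the whole set, that retrieve all but an $o(1)$ fraction of them.*

## 7 Examples

The table lists exponents of $\Delta$ in the required number of binding units, for $f\ge\Delta^4$ and with logarithmic factors omitted. The first two rows use the values of $t$ and $c$ from the two hippocampal examples of Moll and Miikkulainen.

| $t$ | $c$ | $s$ | Random binding (upper bound) | Best binding patterns | Arbitrary binary weights |
|---|---|---|---|---|---|
| 4 | 3 | 1 | $4/3$ | $1$ | $1$ |
| 15 | 10 | 1 | $11/10$ | between $49/46$ and $14/13$ | $1$ |
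| 8 | 3 | 1 | $4/3$ | $4/3$ | $1$ |
| 8 | 3 | 2 | $2$ | $2$ | $1$ |

The last two rows isolate the effect of overlap. With eight maps and three cues, allowing a second shared feature lowers the guaranteed load per feature from about $n^{3/4}$ to about $n^{1/2}$. No selection of binding patterns recovers the loss.

## 8 Discussion

### 8.1 Unequal usage

The hard pattern sets mix frequent features with features that occur once. Some rarely used features are unavoidable: for $s=1$, Theorem 4(b) gives a linear bound as soon as every feature in use occurs $C\ln f$ times. Moll and Miikkulainen appeal to the tendency of feature maps to equalize the usage of their units. For optimally chosen binding patterns, these results show that such equalization can change the exponent.

### 8.2 Scope of the bounds

Theorem 2 concerns worst-case pattern sets and tolerates an error fraction of only $\Delta^{-2}$. It gives no bound for 99% retrieval, and it concerns single-pass retrieval only. The constants have not been optimized, so the table describes growth rates and does not give numerical capacities.

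## 9 Related Work

### 9.1 Associative nets

Equation 1 is the clipped Hebbian rule of Willshaw et al. (1969). Unequal unit usage is a known source of errors in such nets, and Graham and Willshaw (1995) improve winner-take-all recall by correcting for it. Chechik et al. (2000) show that weight normalization can greatly raise the capacity of a Hebbian memory. In those models the stored activity patterns are given. Theorem 2 instead applies to every possible hidden representation.

### 9.2 Set representations

The closest mathematical work represents a graph or hypergraph by sets, so that edges correspond to large intersections. Eaton and Rödl (1996) studied graphs of bounded degree. Basu et al. (2024) assign random sets to the edges of a $k$-uniform hypergraph on $f$ vertices and take unions at the vertices. They obtain ground sets of size $O(\Delta^3\log f)$ in general, and $O(\Delta^{2+1/(k-1)}\log f)$ when edges share at most one vertex. Theorem 1 analyzes the same kind of construction, with smaller exponents in the present setting.

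Superlinear lower bounds are known for cover-free families (D'yachkov and Rykov 1982) and for clique coverings of hypergraphs (Rödl and Sales 2022), where the exponents $2$ and $3/2$ also appear. Those problems ask whether one set is covered by others, or whether an intersection is empty. Winner-take-all retrieval compares the sizes of intersections, which may all be large. Lemma 2 is needed to handle this freedom.

### 9.3 Hashing and tensor models

Selecting hidden units by the content of a pattern is the idea behind sparse distributed memory (Kanerva 1988). The grid addresses in section 5 follow partial-match hashing (Rivest 1976).

The function $T$ is a tensor decomposition with binary factors. Kishimoto et al. (2019) proved that sufficiently large decompositions with two-valued signed factors can express any third-order Boolean tensor. Theorem 4 gives a size of optimal order in the load, uses weights in $\{0,1\}$, and serves all cue sets at once. Its duality step is classical in the theory of lacunary series (Rudin 1960).

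## 10 Future Work

Three questions remain. First, the exact exponent is unknown in most cases with $t<2\kappa s$. For $s=1$, the only case in which the optimality of $1+1/c$ is undecided is $t=2c+1$. Second, the factor $\ln^3\Delta$ between Theorems 1 and 2 could perhaps be reduced. Third, the weights of Theorem 4 are computed from the entire pattern set, and it would be useful to know whether a local rule that can also weaken connections reaches the same order.

## 11 Conclusion

With sufficiently many large maps, the random binding patterns of the original convergence-zone model are optimal for worst-case, error-free recall, up to logarithmic factors in the load. The number of binding units then grows as a power of the load that is determined by the overlap, ranging from $1+1/c$ to $2$. Freely chosen binary weights achieve linear growth in the same network. In this regime, improving the exponent with the same retrieval rule requires a different storage rule.

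## A Background and Proofs

### A.1 Standard inequalities

The following tail bounds for a binomial variable $X$ with $R$ trials and mean $\mu$ are standard (Boucheron et al. 2013).

- Bernstein: $\mathrm P(|X-\mu|>\sqrt{2\mu\lambda}+\lambda)\le2e^{-\lambda}$.
- Hoeffding: $\mathrm P(|X-\mu|\ge aR)\le2e^{-2a^2R}$.
- Chernoff: $\mathrm P(X\ge L)\le e^{-L/6}$ for $L\ge2\mu$, and $\mathrm P(X\le\mu/2)\le e^{-\mu/8}$.

For nonnegative $a_1,\dots,a_h$, let $E_q$ be the average of the products of $q$ of them. Maclaurin's inequality states that $E_q^{1/q}$ is nonincreasing in $q$ (Hardy et al. 1952, Theorem 52).

Finally, a polynomial $P$ of degree at most $c$ in independent uniform signs satisfies $\|P\|_2\le e^c\|P\|_1$ (O'Donnell 2014, Theorem 9.22).

### A.2 Proof of Lemma 1

Draw all tuples independently and uniformly. A given tuple agrees with another in two coordinates with probability at most $h^2\cdot hM/N^2$. This is $O(\Delta^{-2})$, since $N\ge\Delta^3$. In a given coordinate it agrees with at most $hD\le\Delta/2$ others on average, and with at least $\Delta$ others with probability at most $e^{-\Delta/6}$. By Markov's inequality, the fraction of bad tuples is $O(\Delta^{-2})$ with probability at least $3/4$.

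Fix an integer $\ell$ with $N/\Delta^2\le\ell\le N$. The number of boxes of width at most $\ell/N$ is at most $2^h(eN/\ell)^{h\ell}\le\Delta^{3h\ell}$. Apply Bernstein's inequality to $M\mu_j(Q)$ with $\lambda=4h\ell\ln\Delta$. The total failure probability over all $j$, $\ell$ and $Q$ is at most $\sum_{\ell\ge1}2h\Delta^{-h\ell}<1/4$.

Given $\alpha$, take $\ell=\lceil\alpha N\rceil\le2\alpha N$. Then $2\lambda/M\le\alpha\tau$, and equation 4 follows. ∎

### A.3 Proof of Lemma 2

Equation 4 has two consequences for a box of width at most $\alpha$. The second uses $v\le\alpha$.

$$\tfrac12v-2\alpha\tau\le\mu_j(Q)\le2v+2\alpha\tau, \tag{7}$$

$$|\mu_j(Q)-v|\le2\alpha\sqrt\tau=o(\alpha). \tag{8}$$

Here $o(\cdot)$ refers to $\Delta\to\infty$ and is uniform in $f$ and in all the sets involved.

Let $a_i=|V_i|/N$. Let $\Gamma$ be the number of pairs $(j,J)$ in the definition of $\nu$, and put $\Lambda=2^{\kappa+3}(2\Gamma+1)$. Choose constants $K\ge4$ and $0<\varphi_0\le1/(12h^2)$ such that

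$$K^{1-\theta}\ge4\Lambda,\qquad\varphi_0^{-\theta}\ge\Lambda,\qquad\varphi_0^{-1/(h-1)}\ge\Lambda .$$

The lemma will be proved with $C=2K$.

**Case 1: $\varphi\le Kb$.** The right side of the lemma is at most $2\varphi-2Kb\le0$.

**Case 2: $Kb<\varphi\le\varphi_0$.** Put $\alpha=\min(1,\varphi/(4\tau))$. Since $b\ge\tau^2$, we have $\alpha\ge\tau\ge\Delta^{-1}$. Since $b^{1-\theta}=\tau$, the choice of constants gives

$$\alpha\ge\Lambda\varphi^\theta,\qquad 2\alpha\tau\le\varphi/2. \tag{9}$$

Choose a type $j$ whose term in the average defining $\varphi$ is at least $\varphi$. Call a group $i\ne j$ *thin* if $a_i<\alpha$, and *thick* otherwise. Let $d$ be the number of thick groups. Equation 7, applied to the box on the thin groups, gives $\varphi\le2\prod_{\text{thin}}a_i+\varphi/2$. Hence

$$\prod_{\text{thin}}a_i\ge\varphi/4 . \tag{10}$$

This also holds when there are no thin groups.

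Let $J$ consist of the $\kappa$ groups other than $j$ with the largest $a_i$. For each thick $i\in J$, shrink $V_i$ to $\lfloor\alpha N\rfloor\ge\alpha N/2$ elements. The resulting box $Q$ on $J$ has width at most $\alpha$. Its volume $v$ is at least $2^{-\kappa-2}\Lambda\varphi$, as three subcases show.

- If $d\ge\kappa$, then $v\ge(\alpha/2)^\kappa\ge2^{-\kappa}\Lambda\varphi$, by equation 9 and $\kappa\theta\le1$.
- If $1\le d<\kappa$, then $J$ contains the $\kappa-d$ largest of the $h-1-d$ thin groups. By equations 9 and 10,
$$v\ge(\alpha/2)^d(\varphi/4)^{\frac{\kappa-d}{h-1-d}}\ge2^{-\kappa-2}\Lambda\,\varphi^{\,d\theta+\frac{\kappa-d}{h-1-d}} .$$
Equation 3 gives $d\theta\le\frac{h-1-\kappa}{h-1-d}$, so the last exponent is at most 1.
- If $d=0$, equation 10 gives $v\ge(\varphi/4)^{\kappa/(h-1)}\ge\frac14\varphi\,\varphi_0^{-1/(h-1)}\ge\Lambda\varphi/4$, because $\kappa\le h-2$.

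For any $j'\in J$, equations 7 and 9 now give $\mu_{j'}(Q)\ge v/2-\varphi/2\ge2\Gamma\varphi$. The single pair $(j',J)$ therefore shows that $\nu\ge2\varphi$, which suffices.

**Case 3: $\varphi_0<\varphi\le1-\varphi_0$.** Equation 8 with $\alpha=1$ gives $\varphi=E_{h-1}+o(1)$ and $\nu=E_\kappa+o(1)$. By Maclaurin's inequality and $\kappa/(h-1)\le1-1/h$,

$$\nu\ge\varphi^{1-1/h}-o(1)\ge\varphi+\frac{\varphi(1-\varphi)}h-o(1).$$

The last step uses $\varphi^{-1/h}\ge1+(1-\varphi)/h$. Since $\varphi(1-\varphi)\ge\varphi_0/2$, the claim follows for large $\Delta$.

**Case 4: $\varphi>1-\varphi_0$.** Put $\varepsilon_i=1-a_i$ and $\varepsilon=\sum_i\varepsilon_i$. A tuple of type other than $i$ with $y_i\notin V_i$ is not counted by $\varphi$. Equation 8 with $\alpha=1$ therefore gives $1-\varphi\ge\varepsilon_i/2-o(1)$. Thus $\varepsilon_i\le3\varphi_0$ and $\varepsilon\le1/(4h)$.

Now put $\alpha=\max(\varepsilon,\Delta^{-2})$. Apply equation 8 to the events $y_i\notin V_i$ and to their pairwise intersections. The union bound and the first two terms of inclusion–exclusion give

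$$1-\nu\le\frac\kappa h\varepsilon+o(\alpha),\qquad \frac{h-1}h\varepsilon-\varepsilon^2-o(\alpha)\le1-\varphi\le\frac{h-1}h\varepsilon+o(\alpha).$$

Since $h-1-\kappa\ge1$, for large $\Delta$ it follows that

$$\nu-\varphi\ge\frac{\varepsilon}{2h}-\Delta^{-2},\qquad 1-\varphi\le\varepsilon+\Delta^{-2}.$$

Hence $\nu-\varphi\ge(1-\varphi)/(2h)-2b$. ∎

### A.4 Proof of Theorem 3

Let $d=t-q=\lfloor t/2\rfloor$ and $\omega=(t-k)/d$. The condition $t\le2c$ gives $0\le\omega<1$. Also $d\le q$ and $q\ge2$.

For a small constant $\varepsilon>0$, let $g$ be the least positive integer with $\Delta\le\varepsilon g^{q-\omega}$ and $t^2\le\varepsilon g^{1-\omega}$. Then $g^q=O(\Delta^{q/(q-\omega)})=O(\Delta^{\gamma(t)})$. Define

$$a=\Delta g^{-q}+t^2/g,\qquad\text{so that}\qquad 1/g\le a\le2\varepsilon g^{-\omega}.$$

Let $z$ consist of the cues and a rogue, and let $X$ be the contribution of one section to $T(z)$. Call a pattern *anchored* if it contains at least two features of $z$. There are at most $t^2$ anchored patterns. Write $X=X_1+X_2$, where $X_1$ counts the contributing units that are selected by an anchored pattern.

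**Anchored patterns.** An anchored pattern $y$ misses some feature $w$ of $z$. If $w$ is an address feature, it can be connected to the unit of $y$ only if its label equals that of the feature of $y$ in the same map. This has probability $1/g$.

Otherwise, some pattern containing $w$ must select the same unit as $y$. At most $\Delta$ such patterns share no address feature with $y$, and each succeeds with probability $g^{-q}$. At most $q$ share one, and each succeeds with probability at most $1/g$.

Thus $X_1\le t^2$ and $\mathrm P(X_1>0)\le t^2a\le2\varepsilon t^2$.

**Other patterns.** Let $w_1,\dots,w_r$ be the features of $z$ outside the address maps. Since $k>q$, we have $1\le r\le d$. Condition on the labels of the other $k-r$ features of $z$. This leaves $g^{q-k+r}$ candidate units.

A *witness* consists of a candidate unit and non-anchored patterns $y_1\ni w_1,\dots,y_r\ni w_r$. It *occurs* if all these patterns select that unit. The patterns of a witness are distinct, and none contains an address feature of $z$.

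Fix the unit, and choose $y_1,\dots,y_r$ in order. At most $\Delta$ choices of $y_i$ share no address feature with the earlier patterns, and each has conditional probability $g^{-q}$. At most $qd\le t^2$ choices do share one. Each of these shares at most $d-1<q$ address features in all, so it has a new one and has conditional probability at most $1/g$. The expected number of occurring witnesses is therefore at most

$$g^{q-k}(ga)^r\le g^{q-k}(ga)^d=g^{t-k}a^d\le2\varepsilon .$$

The tail is controlled by the disjoint-occurrence argument of Erdős and Tetali (1990). Choose one occurring witness for each of the $X_2$ units. A pattern belongs to at most one chosen witness. An address feature belongs to at most $d$ of them, since it lies in at most one pattern with each $w_i$. Each chosen witness thus shares address features with at most $qd^2\le t^3$ of them, itself included.

If $X_2>(j-1)t^3$, a greedy selection finds $j$ occurring witnesses with disjoint address features. Witnesses with disjoint address features occur independently, so

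$$\mathrm P\big(X_2>(j-1)t^3\big)\le(2\varepsilon)^j\qquad(j\ge1).$$

**Summing over sections.** For small enough $\varepsilon$, these bounds give $\mathrm E(e^{2X_1})\le2$ and $\mathrm E(e^{2X_2})\le2$. By the Cauchy–Schwarz inequality, $\mathrm E(e^X)\le2$. The sections are independent, so $\mathrm P(T(z)\ge m)\le(2/e)^m$.

The correct feature has activation at least $m$. A union bound over the at most $2^tf^k$ choices of $z$ completes the proof, with $m=O(\ln f)$. ∎

### A.5 Proof of Theorem 4 and its corollary

We may assume $\Delta\le f^{t-1}$. Fix a set $A$ of $k$ maps and one map $j\in A$. Give the features in the other $c$ maps of $A$ independent uniform signs $\xi$. For a tuple $y$ on these $c$ maps, let $\chi_y$ be the product of its signs. The functions $\chi_y$ are orthonormal.

For a feature $w$ of map $j$, let $Y_w$ be the set of tuples $y$ such that $(y,w)$ is part of a stored pattern. Then $|Y_w|\le\Delta$. Every polynomial $P=\sum_yP_y\chi_y$ satisfies

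$$\Big|\sum_{y\in Y_w}P_y\Big|\le\sqrt\Delta\,\|P\|_2\le e^c\sqrt\Delta\,\|P\|_1 .$$

Put $\sigma=1/(2e^c\sqrt\Delta)$. By the Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$, there is a function $G_w(\xi)$ with $|G_w|\le1/2$ and

$$\mathrm E(G_w\chi_y)=\begin{cases}\sigma&\text{if } y\in Y_w,\\ 0&\text{otherwise.}\end{cases}$$

Given $\xi$, draw the signs of the features $w$ independently, with means $G_w(\xi)$. For a tuple on $A$, the resulting parity block contributes 1 with probability $(1+\sigma)/2$ if the tuple is part of a stored pattern, and with probability $1/2$ otherwise.

**Part (a).** Use $R$ independent blocks for every $A$. By Hoeffding's inequality, the contribution of the blocks for $A$ to a given tuple on $A$ differs from its mean by less than $R\sigma/4$, except with probability $2e^{-R\sigma^2/8}$. For a suitable $R=O(\Delta\ln f)$, this holds for all tuples and all $A$ with probability at least $3/4$.

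The other blocks add the same amount to every tuple on $A$. Each tuple on $A$ that is part of a stored pattern therefore has a larger value of $T$ than each tuple on $A$ that is not. This proves (a).

**Part (b).** Let $B_x$ be the set of units connected to all features of $x$ in the design above. Equation 1 then creates only connections of the design. It creates the designed connection between $v$ and $u$ whenever some pattern containing $v$ has all its other features connected to $u$.

Fix $u$ and a feature $v$ in use. Take $L\ge C\ln f$ patterns containing $v$ that are otherwise disjoint. In the block of $u$, first reveal the uniform signs. Apart from $v$, each of the $L$ patterns matches $u$ on these signs independently, with probability at least $2^{-c}$. Given these signs, each required sign in map $j$ matches independently, with probability at least $1/4$. All $L$ patterns thus fail with probability at most $(1-2^{-c-2})^L$.

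There are at most $tfn=f^{O(1)}$ pairs $(v,u)$. For large $C$, every feature in use therefore receives exactly its designed constellation with probability at least $3/4$. Unused features receive no connections, which only lowers $T$ on tuples that are not part of a stored pattern. With positive probability this event and that of part (a) both hold. ∎

**The corollary.** Let $p=\lfloor\varepsilon fn/\ln f\rfloor$ and $\Delta=\lceil2p/f\rceil$. Choose $\varepsilon$ small and then $C$ large, so that Theorem 4 uses at most $n$ units and $p/f$ is at least a large multiple of $\ln f$. By the Chernoff bounds, with probability tending to 1 every feature occurs between $p/(2f)$ and $\Delta$ times.

Among the first $L=O(\ln f)$ patterns containing a given feature, the probability that two of them each repeat another feature of an earlier one is at most $L^2(tL/f)^2=o(1/f)$. Discarding at most one pattern from each such list verifies the hypothesis of Theorem 4(b) for all features at once.

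Finally, a pattern shares $c$ features with another with probability at most $2^tp/f^c=O(1/\ln f)$, because $c\ge2$ and $n\le f$. By Markov's inequality, with probability tending to 1 only an $o(1)$ fraction of the patterns do so, and all the others are retrieved. ∎
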